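# Constants of the Motion in the Yank-Control Model of Human Movement: Walking Gait and Single Joints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hagler's optimal control model of human movement, the cost is quadratic in the muscle forces and their time derivatives (the yanks), and a generalized energy is conserved. We ask whether anything else is. We consider time-independent constants of the motion that are polynomial, of any degree, in the generalized momenta, with smooth coefficients on an arbitrarily small box of states. For the two-segment model of walking gait, with a constant external force and without the small-angle and uniform-speed approximations, we prove that every such constant is a polynomial in the total generalized energy. This holds for all masses, lengths and cost weights, provided the yank weights are positive, and it extends to any tree of such segments. For one coordinate with constant mass and a smooth position-dependent load, we prove that a second such constant exists if and only if the load is affine. Examples show that this classification fails if the yank cost is dropped or explicit time dependence is allowed.

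## 1 Introduction

An optimal control model selects one movement from the many that could accomplish a task. A conserved quantity of the model predicts a relation between different instants of the movement, and can be examined without solving a boundary value problem. Hagler [1, 2] has proposed the Hamiltonian, which he calls the *generalized energy*, for this role. Conserved quantities also appear in the models of Huh & Sejnowski [3] and Boulanger et al. [4]. The cost in [1] charges for both force and yank. It contains the minimum torque-change criterion of Uno et al. [5] as a limit, and Wong et al. [6] give metabolic evidence for a cost of this kind.

The general model in [1] comes with one constant of the motion. The model of walking gait comes with two approximate constants, one for the torso and one for the swing foot, after the forces have been linearized and the two motions decoupled. One might hope that these have exact counterparts, or that the sixth-order equations hide further constants. We determine how far this hope can be realized among time-independent constants that are polynomial in the momenta. The nonlinear walking model has only the total generalized energy (Theorem 1). A single joint has a second constant exactly when its load is affine (Theorem 2).

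The closest work is of two kinds. For higher-derivative oscillators, Gahramanov & Mammadov [7] classify the polynomial constants of the linear fourth-order model, and Fring & Marquette [8] classify the rational constants of a linear resonant sixth-order model. Felski & Fring [9] exhibit an integrable nonlinear fourth-order model, so nonlinearity alone does not exclude a second constant. For the class of constants used here, Kruglikov & Matveev [10] exclude all degrees for generic geodesic flows, and Kruglikov et al. [11] exclude low degrees for specific sub-Riemannian control problems. Sakamoto [12] studies the local dynamics of a force-cost pendulum problem, but does not classify its constants. Our results need neither genericity nor a bound on the degree. We know of no earlier result of this kind for a nonlinear yank-control model.

Several tools are borrowed. Examining the leading terms of a polynomial constant is classical [13], as is the finite-type property of the Killing equation in Lemma 1 (see [11]). Using analytic continuation to obstruct constants of the motion follows Ziglin [14], and the rescaling in Lemma 4 is in the spirit of Zalcman [15].

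We begin by deriving a condition that any constant must satisfy during very rapid movements (Sec. 2). We apply it to walking gait (Sec. 3) and then to a single joint (Sec. 4). The longer calculations are in the appendices.

## 2 Optimal Control Model

We first write down the equations of motion and specify the constants that we allow. We then isolate the part of a constant that dominates at high speed.

*2.1 Cost Functional*

Let $x=(x_1,\dots,x_N)$ be the controlled coordinates, with masses $m_n>0$. The muscle forces per unit mass are $F=\ddot x+f(x)$, where the smooth function $f$ is the *load*. The cost in Eq. (6) of [1] is

$$J=\tfrac12\int\left(\dot F\cdot A\dot F+F\cdot A\Omega F\right)dt,\tag{1}$$

where $A=\operatorname{diag}(2\alpha_nm_n^2)$ and $\Omega=\operatorname{diag}(\varepsilon_n/\alpha_n)$. Throughout, $\alpha_n>0$ and $\varepsilon_n\ge0$. With $\lambda=A(\ddot F-\Omega F)$, the Euler–Lagrange equations are

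$$\begin{aligned}\dot x&=v,&\dot v&=F-f,&\dot F&=G,\\ \dot G&=\Omega F+A^{-1}\lambda,&\dot\lambda&=\nu,&\dot\nu&=-f'^{\,\mathrm T}\lambda.\end{aligned}\tag{2}$$

We denote this vector field by $X$. The generalized momenta are $\nu+f'^{\,\mathrm T}AG$, $-\lambda$ and $AG$, and the generalized energy is

$$\Psi=\tfrac12G\cdot AG-\tfrac12F\cdot A\Omega F+\nu\cdot v-\lambda\cdot(F-f).\tag{3}$$

Fix a box $U$, that is, a product of open intervals in the variables $(x,v,F)$. Let $U_x$ be its factor in $x$. A *constant of the motion on $U$* is a polynomial $I$ in the momenta, or equivalently in $(G,\lambda,\nu)$, with coefficients in $C^\infty(U)$, such that $XI=0$. Some restriction of this sort is necessary, since every smooth flow has a full set of smooth local constants away from its equilibria.

*2.2 Polynomial Dependence on the Derivatives*

The following lemma is proved in Appendix 1.

**Lemma 1.** *Let $y,u\in\mathbb R^N$. Let $\mathcal B$ be a vector space of smooth functions of $y$, and possibly of other variables, such that a smooth function lies in $\mathcal B$ if and only if all its first $y$-derivatives do. Consider polynomials in $u$ and further variables, with smooth coefficients. Let $T=u\cdot\partial_y+T'$, where $T'$ is linear, does not raise the degree, and preserves the polynomials with coefficients in $\mathcal B$. If $TK$ has coefficients in $\mathcal B$, then so does $K$.*

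Let $I$ be a constant of the motion. The only term of $X$ that raises the degree in $(G,\lambda,\nu)$ is $G\cdot\partial_F$. Taking for $\mathcal B$ the functions polynomial in $F$, we find that $I$ is polynomial in $F$. The only term that raises the degree in $(F,G,\lambda,\nu)$ is $F\cdot\partial_v$, so $I$ is also polynomial in $v$.

Write $q_j$ for the $j$-th time derivative of $x$, so that $q_0=x$, and write $\partial_j$ for the gradient in $q_j$. The change from $(v,F,G,\lambda,\nu)$ to $(q_1,\dots,q_5)$ is triangular. Hence $I$ is a polynomial in $q_1,\dots,q_5$ with coefficients in $C^\infty(U_x)$.

*2.3 Rapid Movements*

Give $q_j$ the *weight* $j$, and put

$$D=\sum_{j=0}^4q_{j+1}\cdot\partial_j,\qquad H=q_1\cdot Aq_5-q_2\cdot Aq_4+\tfrac12q_3\cdot Aq_3.$$

The operator $D$ is the time derivative along *quintics*, the curves $x(t)$ of degree at most five. The polynomial $H$ is the part of $\Psi$ of highest weight. We have $X=D+R\cdot\partial_5$, where

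$$AR=-AD^4f-f'^{\,\mathrm T}Aq_4+A\Omega q_4+(\text{terms of weight at most }2).\tag{4}$$

An *invariant* is a polynomial $S(q_0,\dots,q_5)$, homogeneous in weight, with $DS=0$. It is *trivial* if it is a constant multiple of a power of $H$. For an invariant $S$, put $\eta=A^{-1}\partial_5S$. Since $[\partial_j,D]=\partial_{j-1}$ for $j\geq1$ and $[\partial_0,D]=0$,

$$AD^j\eta=(-1)^j\partial_{5-j}S\quad(0\le j\le5),\qquad D^6\eta=0.\tag{5}$$

Thus $\eta(t)$ has degree at most five along any quintic. Define

$$O(f,S)=Af\cdot D^4\eta+Aq_4\cdot f'\eta.\tag{6}$$

**Lemma 2.** *Suppose that every invariant $S$ satisfying*

$$O(f,S)=DK+\Pi,\tag{7}$$

*for some $K\in C^\infty(U_x)[q_1,\dots,q_5]$ and some polynomial $\Pi(q_0,\dots,q_5)$, is trivial. Then every constant of the motion on $U$ is a polynomial in $\Psi$.*

*Proof.* Split a constant into parts of fixed weight, $I=I_w+I_{w-1}+\cdots$, and put $S=I_w$. The terms of weight $w+1$ in $XI=0$ give $DS=0$. By Lemma 1, $S$ is polynomial in $x$, so it is an invariant. By (4), the terms of weight $w-1$ give

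$$DI_{w-2}=AD^4f\cdot\eta+Aq_4\cdot f'\eta-A\Omega q_4\cdot\eta.$$

Four integrations by parts give (7), so $S=\kappa H^j$. The constant $I-\kappa\Psi^j$ has lower weight, and we conclude by induction. ∎

**Lemma 3.** *If $\eta(t)$ is a constant multiple of $\dot x(t)$ along each quintic in a non-empty open set, then $S$ is trivial.*

*Proof.* By (5), $dS=\kappa\,dH$ at each point of an open set, with $\kappa$ depending on the point. If $S$ has weight $w$, Euler's identity gives $wS=6\kappa H$. Hence $6H\,dS=wS\,dH$ identically, and $S^6/H^w$ is constant. The quadratic form $H$ has rank at least five, so it is irreducible, and $S$ is trivial. ∎

## 3 Walking Gait

We now apply Lemma 2 to the walking model. We separate (7) into one equation for each segment, and then solve these equations outward from the stance foot.

*3.1 Walking Gait Model*

Let $x_1$ and $x_2$ be the positions of the torso and swing foot, and put

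$$z_1=x_1/L,\qquad z_2=(x_2-x_1)/L,\qquad h(z)=z\sqrt{1-z^2}.$$

Before the small-angle approximation, the forces in Eqs. (13) and (16) of [1] correspond to

$$f_1=-g\,h(z_1)+f_{ext}/m_1,\qquad f_2=g\,h(z_2).\tag{8}$$

We hold the external force $f_{ext}$ constant. It is zero in unloaded walking.

The proof allows a more general skeleton. Put $x_0=0$ and $\hat1=0$, and attach each point $n>1$ to an earlier point $\hat n\in\{1,\dots,n-1\}$. Let

$$z_n=(x_n-x_{\hat n})/L_n,\qquad f_n=\gamma_nh(z_n)+(\text{a polynomial in }x),\tag{9}$$

where $L_n>0$ and $\gamma_n\ne0$.

**Theorem 1.** *For the loads (9), and in particular for the walking model (8), let $U$ be any box on which all $|z_n|<1$. For all $\alpha_n>0$ and $\varepsilon_n\geq0$, every constant of the motion on $U$ is a polynomial in $\Psi$.*

*3.2 Separating the Segments*

Let $S$ satisfy (7). Work on a small box in the coordinates $z$, put $s_n=\sqrt{1-z_n^2}$, and let

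$$\mathcal B=\mathbb R[z]+\sum_n\left(s_n\mathbb R[z,s_n^{-2}]+\mathbb R[z]\arcsin z_n\right).$$

This space is closed under differentiating in, integrating in, or fixing any one variable. Integration along segments parallel to the axes shows that it satisfies the hypothesis of Lemma 1. Hence $K$ has coefficients in $\mathcal B$.

Restrict (7) to a quintic through the box that satisfies the following generic conditions:

- The polynomials $1-z_n(t)^2$ have degree ten and simple roots, and no two share a root.
- The polynomials $x_n^{(4)}$ and $\dot z_n$ are coprime.
- $x_n^{(5)}\neq0$ and $2x_n^{(5)}\ne5L_nz_n^{(5)}$.

Along this quintic, $K$ is a polynomial plus

$$\sum_n\big(K_ns_n+M_n(z_ns_n+\arcsin z_n)\big).$$

Here $M_n(t)$ is a polynomial, and $K_n(t)$ is rational with poles only at roots of $1-z_n^2$.

The functions $1$, $s_n$ and $\arcsin z_n$, for $1\le n\le N$, are linearly independent over $\mathbb C(t)$. Indeed, continuation around a root of $z_n-1$ and then around a root of $z_n+1$ adds a non-zero constant to $\arcsin z_n$ and fixes the other functions. So no arcsine occurs in a relation. A single loop changes the sign of $s_n$ and fixes the other square roots, so no $s_n$ occurs either.

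The coefficient of $\arcsin z_n$ in (7) now shows that $M_n$ is constant. The terms in $s_n$ give, after a constant factor is absorbed into $K_n$ and $M_n$,

$$\eta_n^{(4)}h(z_n)+x_n^{(4)}h'(z_n)\frac{\eta_n-\eta_{\hat n}}{L_n}=\frac{d}{dt}(K_ns_n)+2M_ns_n\dot z_n,\tag{10}$$

where $\eta_0=0$. A pole of $K_n$ would make the right side more singular than the left, so $K_n$ is a polynomial.

*3.3 One Segment*

Suppose that $\eta_{\hat n}=0$. Put $z=z_n$, $y=x_n/L_n$ and $\zeta=\eta_n/L_n$, and write $K,M$ for $K_n/L_n,M_n/L_n$. Multiplying (10) by $s_n/L_n$ gives

$$\zeta^{(4)}z(1-z^2)+y^{(4)}\zeta(1-2z^2)=(\dot K+2M\dot z)(1-z^2)-Kz\dot z.$$

The left side has degree at most 16, so $\deg K\le7$. Rearranging,

$$z\big(K\dot z-zy^{(4)}\zeta\big)=(1-z^2)\big(\dot K+2M\dot z-z\zeta^{(4)}-y^{(4)}\zeta\big).$$

Since $z$ and $1-z^2$ are coprime, there is a polynomial $\ell$ with

$$K\dot z-zy^{(4)}\zeta=(1-z^2)\ell,\qquad \dot K+2M\dot z-z\zeta^{(4)}-y^{(4)}\zeta=z\ell.\tag{11}$$

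The first equation gives $\deg\ell\le1$. Eliminating $y^{(4)}\zeta$, we obtain

$$\frac{d}{dt}\frac Kz=\zeta^{(4)}+2\ell-2M\frac{\dot z}{z}-\frac{\ell}{z^2}.$$

The residue at infinity forces $M=0$. Let $K^*$ be the remainder of $K$ on division by $z$. Then $K^*/z$ has derivative $-\ell/z^2=O(t^{-9})$, so $K^*/z=O(t^{-8})$. As $\deg z=5$, this forces $K^*=0$ and $\ell=0$.

Write $K=zk$. Then $\dot k=\zeta^{(4)}$, and (11) gives $k\dot z=y^{(4)}\zeta$. By coprimality, $\zeta=\rho\dot z$ and $k=\rho y^{(4)}$, with $\deg\rho\le1$. The equation $\dot k=\zeta^{(4)}$ becomes

$$\rho\,(y^{(5)}-z^{(5)})=\dot\rho\,(4z^{(4)}-y^{(4)}).\tag{12}$$

Its derivative is $\dot\rho\,(2y^{(5)}-5z^{(5)})=0$, so $\rho$ is constant.

For $n=1$, this says that $\eta_1=\kappa\dot x_1$ for a constant $\kappa$. Replace $\eta$ by $\eta-\kappa\dot x$. This changes the left side of (10) by the derivative of $-\kappa x_n^{(4)}z_ns_n$, so the equations keep their form, and now $\eta_1=0$.

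For $n>1$, we have $y^{(5)}-z^{(5)}=x_{\hat n}^{(5)}/L_n\ne0$, and (12) gives $\rho=0$. Thus $\eta_{\hat n}=0$ implies $\eta_n=0$. By induction on $n$, the original $\eta$ equals $\kappa\dot x$. Lemmas 3 and 2 complete the proof of Theorem 1. ∎

*3.4 Discussion*

If $h(z)$ is replaced by $z$ in (8), then $\nu_2^2+(g/L)\lambda_2^2$ is a second constant, even with the coupling retained. Theorem 1 shows that no second constant of our class survives in the nonlinear model, however short the step. In particular, no correction within this class turns the torso and swing-foot energies of [1] into two independent exact constants. This is consistent with [1], where they are claimed only to be approximately conserved.

## 4 A Single Joint under an Arbitrary Load

We now take $N=1$ and rescale the cost so that $A=1$. The load need not be analytic. The main step is to reduce an arbitrary non-polynomial load to a short list of model loads.

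**Theorem 2.** *Let $N=1$, $\alpha_1>0$ and $\varepsilon_1\geq0$, and let $f$ be smooth on $U_x$. If $f$ is not affine on $U_x$, then every constant of the motion on $U$ is a polynomial in $\Psi$. If $f$ is affine, then $\nu^2+f'\lambda^2$ is a constant of the motion functionally independent of $\Psi$.*

The affine case follows at once from (2) and (3). Polynomial loads of degree at least two are treated in Appendix 4. In Secs. 4.1 and 4.2 we assume that $f$ is not a polynomial on $U_x$, and verify the hypothesis of Lemma 2.

*4.1 Linear Equations for the Load*

By (5),

$$O(f,S)=f\,\partial_1S+f'q_4\,\partial_5S.\tag{13}$$

We remove $q_1$ from such expressions by integrating by parts. For a function $b(x)$ and a monomial $\mathfrak m$ in $q_1,\dots,q_5$, define

$$\pi_r(b\,\mathfrak m)=b^{(r)}\mathfrak m\quad\text{if }q_1\nmid\mathfrak m,\qquad \pi_r(b\,q_1\mathfrak m)=-\pi_{r-1}(b\,D\mathfrak m),$$

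and extend linearly. Each use of the second rule lowers the degree in $q_1,\dots,q_5$ by one. So $\pi_rW$ is defined once $r$ is at least that degree for $W$. Induction on the degree gives the following properties.

1. We have $\pi_{r+1}=\partial_0\pi_r=\pi_r\partial_0$, and hence $\pi_rD=0$. Any given polynomial is annihilated by $\pi_r$ for large $r$.
2. We have $\partial_0^rW-\pi_rW=DK$, where the coefficients of $K$ are linear combinations of derivatives of those of $W$.
3. The substitution $q_0\mapsto x_*+\rho q_0$, $q_j\mapsto\rho q_j$ for $j\ge1$, commutes with $\pi_r$ up to the factor $\rho^r$.

By property 1, (7) implies that for large $r$

$$\pi_rO(f,S)=0.\tag{14}$$

This is a finite system of homogeneous linear differential equations for $f$. Its coefficients are polynomial in $x$ and linear in $S$. It makes sense for holomorphic $f$ and complex $S$.

By property 3 and (13), the system (14) is preserved when the same affine substitution is made in $f$ and $S$. It holds for every trivial $S$, because $O(f,H^j)=D(jH^{j-1}q_4f)$.

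*4.2 Model Loads*

The *model loads* are $e^x$, the powers $x^a$ with $a\in\mathbb C\setminus\{0,1,2,\dots\}$, and the functions $x^a\log x$ with $a\in\{0,1,2,\dots\}$.

**Lemma 4.** *Let $\mathcal L\ne0$ be a linear differential operator with rational coefficients that has a non-polynomial holomorphic local solution. Then there are a solution $\phi$, numbers $x_i$, $\rho_i\ne0$ and $\kappa_i$, and polynomials $p_i$ of bounded degree, such that $\kappa_i\phi(x_i+\rho_ix)-p_i(x)$ converges to a model load uniformly on a disc.*

*Proof.* Suppose first that $\mathcal L$ has an irregular singular point. Put $\xi=1/(x-x_*)$ if this is a finite point $x_*$, and $\xi=x$ if it is infinity. By the Hukuhara–Turrittin theorem [16, Sec. 19], there is a solution $\phi=e^{Q}\xi^\beta(1+o(1))$ as $\xi\to\infty$ in some open sector, where $Q$ is a non-constant polynomial in a root of $\xi$. Let $x_i$ tend to the singular point along the bisector, and put $\rho_i=1/Q'(x_i)$, differentiating in $x$. For bounded $x$, the relative change of $\xi$ between $x_i$ and $x_i+\rho_ix$ tends to zero, and $\rho_i^2Q''\to0$ on this range. Hence $\phi(x_i+\rho_ix)/\phi(x_i)\to e^x$.

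Otherwise all singular points are regular, so every entire solution is a polynomial. Some solution therefore fails to be holomorphic at a finite point, which we take to be $0$. Choose an eigenvector of the local monodromy on the space of solutions modulo those holomorphic at $0$.

If its eigenvalue is not $1$, adding a holomorphic solution makes it a true eigenvector. It then has the form $x^a$ times a non-vanishing holomorphic function, with $a\notin\mathbb Z$. A multiple of $\rho^{-a}\phi(\rho x)$ tends to $x^a$ as $\rho\to0$.

If its eigenvalue is $1$, it has the form $\phi=b_1\log x+b_0$, with $b_1$ holomorphic and $b_0$ meromorphic. If $b_0$ has a pole, the same rescaling gives a negative integer power. If not, then $b_1\ne0$; let $a$ be its order of vanishing. A multiple of $\rho^{-a}\phi(\rho x)$, less a polynomial of degree at most $a$, tends to $x^a\log x$. ∎

**Lemma 5.** *If a model load and a complex invariant $S$ satisfy (14), then $S$ is trivial.*

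We prove Lemma 5 in Appendix 2 for $e^x$ and the negative half-integer powers, and in Appendix 3 for the other model loads.

*Proof of Theorem 2 for non-polynomial $f$.* Suppose that a non-trivial $S$ satisfies (7), and hence (14). If all the operators in (14) vanish, then $e^x$ is a solution, contrary to Lemma 5.

Otherwise let $\mathcal L$ be their greatest common right divisor over $\mathbb C(x)$. Outside a finite set, $f$ solves $\mathcal Lf=0$ and is analytic. It cannot be a polynomial on every remaining interval, since smoothness would then make it a single polynomial. So Lemma 4 applies, and its solution $\phi$ satisfies (14).

Let $\mathcal V$ be the finite-dimensional space of complex invariants with the same weight as $S$ and at most the same total degree. Fix a norm, and fix a complement to the trivial invariants in $\mathcal V$. Increase $r$ so that $\pi_rO(p,S')=0$ for all $S'\in\mathcal V$ and all polynomials $p$ within the degree bound of Lemma 4.

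The invariants $S(x_i+\rho_iq_0,\rho_iq_1,\dots,\rho_iq_5)$ lie in $\mathcal V$ and are non-trivial. Project them onto the complement and normalize them, obtaining $S_i$. Then

$$\pi_rO\big(\kappa_i\phi(x_i+\rho_ix)-p_i,\;S_i\big)=0.$$

A subsequence of the $S_i$ converges to a non-trivial invariant. Uniform convergence of holomorphic functions implies convergence of their derivatives, so the limit satisfies (14) with a model load. This contradicts Lemma 5, and Lemma 2 finishes the proof. ∎

*4.3 Discussion*

Theorem 2 covers the gravitational load $f=\sin x$, with or without the force term in the cost. Two examples show that its restrictions cannot simply be removed.

First, the yank cost is needed. For the cost $\frac12\int F^2dt$, the equation of motion is $\ddot F=-f'F$ and the Hamiltonian is $\Psi_0=\frac12F^2-Ff-v\dot F$. Take $f=x^{-1/3}$ on $x>0$, and put $C=3xF-2v^2-6x^{2/3}$. Then

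$$\dot C=3x\dot F-vF,\qquad\ddot C=-2\Psi_0.$$

So $\dot C^2+4\Psi_0C$ is conserved, and it is polynomial in the momenta $F$ and $-\dot F$. It is not a function of $\Psi_0$, since it equals $9x^2\dot F^2$ on the set $v=F=0$, where $\Psi_0=0$.

Second, explicit time dependence must be excluded. For $f=x^{1/5}$ on $x>0$ and $\Omega=0$, the system (2) conserves $5x\nu-3v\lambda+FG-2t\Psi$.

We have not classified arbitrary loads for $N>1$, and we have not treated mass matrices that depend on position.

## Appendix 1

We prove Lemma 1, working modulo polynomials with coefficients in $\mathcal B$. If $K\not\equiv0$, let $K_d$ be its highest homogeneous part that is non-zero in this sense. With $\delta=u\cdot\partial_y$, the terms of degree $d+1$ in $TK$ give $\delta K_d\equiv0$.

For a fixed vector $e$, we have $[e\cdot\partial_u,\delta]=e\cdot\partial_y$, and $e\cdot\partial_y$ commutes with both operators. Induction on $r$ gives

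$$\delta^r(e\cdot\partial_u)^rK_d\equiv(-1)^rr!\,(e\cdot\partial_y)^rK_d.$$

For $r=d+1$ the left side vanishes. As $e$ is arbitrary, all $y$-derivatives of order $d+1$ of the coefficients of $K_d$ lie in $\mathcal B$. So the coefficients themselves do, which is a contradiction. ∎

## Appendix 2

We prove Lemma 5 for $\phi=e^x$, and for $\phi=x^a$ with $a\in\{-\frac12,-\frac32,\dots\}$. Write $\phi/\phi'=\sigma x+\tau$, where $(\sigma,\tau)=(0,1)$ or $(1/a,0)$.

Differentiation is bijective on $e^x\mathbb C[x]$ and on $x^a\mathbb C[x,x^{-1}]$. Hence (14) and property 2 give $O(\phi,S)=D(\phi K)$, with $K$ a polynomial in the first case and a polynomial divided by a power of $x$ in the second. Along a generic quintic,

$$x^{(4)}\eta=\dot xK+(\sigma x+\tau)\ell,\qquad \ell=\dot K-\eta^{(4)}.\tag{15}$$

Thus $(\sigma x+\tau)\dot K+\dot xK$ is a polynomial of degree at most six. In the power case, a pole of $K$ at a simple root of $x$ cannot cancel, since $a\notin\mathbb Z$. The leading terms cannot cancel either, since $5a\notin\mathbb Z$. In both cases, therefore, $K=K_0+K_1t+K_2t^2$ and $\ell=\ell_0+\ell_1t$.

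Shift time so that $x=\sum u_jt^j$ has $u_4=0$. Generically $u_5$, $u_1$ and $H$ are non-zero. We have $x^{(4)}=120u_5t$, and the coefficients of $t^6$ and $t^5$ in (15) give

$$\eta^{(4)}=(5K_2+\sigma\ell_1)t+K_1+\sigma\ell_0/5.$$

The definition of $\ell$ then gives

$$\ell_0=-\sigma\ell_0/5,\qquad \ell_1=-(3K_2+\sigma\ell_1).\tag{16}$$

Since $\sigma\ne-5$, we have $\ell_0=0$. The constant term of (15) now gives $K_0=0$, and so

$$120u_5\,\eta=(K_1+K_2t)\dot x+\ell_1(\sigma x+\tau).$$

By (5), the derivative of $H$ along the variation $\eta$ is $\sum_j\partial_jH\,D^j\eta=-DS=0$. Its derivatives along $\dot x$, $t\dot x$, $x$ and $1$ are $0$, $6H$, $2H$ and $0$. Hence $3K_2+\sigma\ell_1=0$, and (16) gives $\ell_1=K_2=0$. So $\eta$ is a multiple of $\dot x$, and Lemma 3 applies. ∎

## Appendix 3

We prove Lemma 5 for the remaining model loads, for which $a\notin\{-\frac12,-\frac32,\dots\}$. The idea is to study $S$ on quintics with one double root and then on quintics with two.

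If $a\notin\mathbb Z$, put $e_b=x^b/\Gamma(b+1)$ for $b\in a+\mathbb Z$. If $a\in\mathbb Z$, put $e_b=x^b\log x/b!$ for $b\ge0$, and let $e_b$ be the derivative of order $-b$ of $\log x$ for $b<0$. We work modulo polynomials. Then the $e_b$ are linearly independent, the model load is a non-zero multiple of $e_a$, and

$$e_b'=e_{b-1},\qquad xe_{b-1}=be_b.$$

Differentiation is bijective on their span. By (13), (14) and property 2,

$$O=e_a\partial_1S+e_{a-1}q_4\partial_5S=DK,\tag{17}$$

where the coefficients of $K$ lie in that span.

Give $q_0$ the *order* 2, $q_1$ the order 1, $e_{a+i}$ the order $2i$, and the other variables the order 0. The part $D_-=q_1\partial_0+q_2\partial_1$ of $D$ lowers order by one, and the rest of $D$ preserves it. On polynomials with coefficients in the span of the $e_b$, the operator $D_-$ raises the degree in $q_1$ by exactly one. It is therefore injective, and we have two consequences:

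- The lowest-order part of a non-zero expression $DK$ lies in the image of $D_-$.
- No non-zero element of that image is free of $q_1$.

Suppose that $S\ne0$. Its lowest-order part is annihilated by $D_-$. It therefore equals $c\,y^j$, where $y=q_0-q_1^2/(2q_2)$ and $c(q_2,\dots,q_5)$ is a non-zero polynomial.

*Step 1: $c$ is independent of $q_5$.* All terms of $O$ have order at least $2j-2$, and the part of that order is $q_4(\partial_5c)\,y^je_{a-1}$. Modulo the image of $D_-$,

$$q_1^{2i}e_b\equiv(2i-1)!!\,(-q_2)^ie_{b+i}.$$

Writing $(a)_i$ for the rising factorial, Vandermonde's identity gives

$$y^je_{a-1}\equiv\sum_i\binom ji(a)_{j-i}(\tfrac12)_i\,e_{a+j-1}=(a+\tfrac12)_j\,e_{a+j-1}.$$

The factor $(a+\frac12)_j$ is non-zero and the result is free of $q_1$. Hence $\partial_5c=0$.

*Step 2: $j=0$.* Put $u_i=q_i/i!$. If $j\geq1$, then $S$ vanishes on quintics with a double root at $t=0$. Since $DS=0$, it is unchanged by shifts of time, so it vanishes on all quintics with a double root. It is therefore divisible by the discriminant $\Delta$ of $\sum u_it^i$, which is irreducible.

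At $u_1=0$ we have $\Delta=-4u_0u_2^3\Delta_3+O(u_0^2)$, where $\Delta_3$ is the discriminant of $u_2+u_3t+u_4t^2+u_5t^3$. Comparing lowest powers of $u_0$ shows that $\Delta_3$ divides $c$. But $\Delta_3$ depends on $q_5$, contrary to Step 1. Thus $j=0$, and $c$ is the restriction of $S$ to $q_0=q_1=0$.

*Step 3: $\partial_2c=0$ when $q_4=0$.* By Steps 1 and 2, we can write $\partial_5S=q_0b_0+q_1b_1$ with polynomials $b_0,b_1$. Then

$$O-D(e_aq_4b_1)=e_a\big(\partial_1S+aq_4b_0-D(q_4b_1)\big).$$

The left side lies in the image of $D$. The part of order zero on the right is free of $q_1$, so it vanishes.

Let $c_1$ be the restriction of $\partial_1S$ to $q_0=q_1=0$. The restriction of $b_1$ is $\partial_5c_1$. Setting $q_4=0$ therefore gives $c_1-q_5\partial_5c_1=0$. On the other hand, $DS=0$ gives

$$q_2c_1=-(q_3\partial_2+q_4\partial_3+q_5\partial_4)c.$$

At $q_4=0$ we conclude that $q_3\partial_2c=-q_2(c_1-q_5\partial_5c_1)=0$.

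*Step 4: $c$ is the restriction of a trivial invariant.* Let $\tilde c(u_2,u_3,u_4)$ be a non-zero component of $c$ of fixed total degree. It is the restriction of the corresponding component of $S$, which is also an invariant, and it inherits the conclusion of Step 3. Having fixed weight and degree, it is a constant times a monomial times a product of factors $u_3^2-\kappa u_2u_4$ with $\kappa\ne0$. In particular, it is even or odd in $u_3$.

The quintic $t^2(t-1)^2\big(p(1-t)+\bar pt\big)$ has double roots at $0$ and $1$. Evaluating the invariant at both gives

$$\tilde c(p,\;\bar p-3p,\;3p-2\bar p)=\pm\,\tilde c(\bar p,\;p-3\bar p,\;3\bar p-2p).$$

Let $Z$ be the finite set of ratios $s=p/\bar p$ in the projective line at which the left side vanishes. It is invariant under $s\mapsto1/s$.

On this family, $u_2$ vanishes at $s=0$, $u_4$ vanishes at $s=\frac23$, and

$$\frac{u_3^2}{u_2u_4}=3+\frac1{s(3s-2)}.\tag{18}$$

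The right side is unchanged by $s\mapsto\frac23-s$, so $Z\setminus\{0,\frac23\}$ is invariant under this reflection. Consequently the map

$$\Theta(s)=\tfrac23-1/s$$

takes each $s\in Z$ into $Z$, unless $\Theta(s)\in\{0,\frac23\}$.

The matrix of $\Theta$ has determinant $1$ and trace $\frac23$. Since $\frac23$ is not an algebraic integer, its eigenvalues are not roots of unity. So the only periodic points of $\Theta$ are its fixed points, the roots of $3s^2-2s+3$.

Now $\Theta^2(0)=\frac23$, so the later iterates of $\frac23$ are distinct and avoid $\{0,\frac23\}$. As $Z$ is finite, $\frac23\notin Z$. Hence $u_4\nmid\tilde c$. By Step 3, $\tilde c(u_2,u_3,0)$ is then a non-zero multiple of a power of $u_3$. So $u_2\nmid\tilde c$, and $0\notin Z$.

It follows that $\Theta(Z)\subset Z$, so $Z$ consists of fixed points. At these, (18) equals $\frac83$. Since (18) takes every value, $\tilde c$ is a multiple of a power of $3u_3^2-8u_2u_4$. This polynomial is the restriction of $H/6$, which proves the step.

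Finally, choose a trivial invariant with the same weight as $S$ and the same restriction $c$, and subtract it from $S$. The difference satisfies (17) and vanishes on $q_0=q_1=0$. By Step 2 it is zero. ∎

## Appendix 4

We prove Theorem 2 for a polynomial load of degree $k\ge2$. The only term of $X$ that raises the degree in $(v,F,G,\lambda,\nu)$ is $v\partial_x$. By Lemma 1, every constant of the motion is a polynomial in all six variables.

Give $x,v,F,G,\lambda,\nu$ the degrees $2,\ k+1,\ 2k,\ 3k-1,\ 4k-2,\ 5k-3$. The top-degree parts of $X$ and $\Psi$ are obtained by setting $\Omega=0$ and keeping only the leading term $\gamma x^k$ of $f$. As in Lemma 2, it suffices to treat this case, and to treat constants that are homogeneous for these degrees. Then

$$X=Y+G\partial_F+\lambda\partial_G,\qquad Y=v\partial_x+(F-f)\partial_v+\nu\partial_\lambda-f'\lambda\partial_\nu.$$

*Claim.* A polynomial $W$ that is homogeneous of degree $n$ in $(\lambda,\nu)$ and satisfies $(Y+G\partial_F)W=0$ is a polynomial in $G$ alone.

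The claim applies to the part of lowest degree in $(\lambda,\nu)$ of any constant. So a non-zero constant cannot vanish on $\lambda=\nu=0$, and a non-zero homogeneous constant $I$ restricts there to some $\kappa G^d$. The constant $I^2-\kappa^2(2\Psi)^d$ vanishes on $\lambda=\nu=0$, so it is zero. Since $\Psi$ is irreducible, $I$ is a multiple of a power of $\Psi$. It remains to prove the claim.

*Preliminaries.* Put

$$V=\frac{\gamma x^{k+1}}{k+1},\qquad E=\tfrac12v^2+V-Fx,\qquad\mathbb K=\mathbb R(E,F).$$

Then $v^2=P(x)=2(E+Fx-V)$, which is squarefree in $\mathbb K[x]$. We use a prime for $d/dx$ on $\mathbb K(x,v)$; its field of constants is $\mathbb K$.

Suppose that $a_i,b_i\in\mathbb K$ and that

$$\frac{a_0+a_1x}{v}+\frac{b_0+b_1x}{v^3}\tag{19}$$

has a primitive in $\mathbb K(x,v)$. The part of the primitive that is odd in $v$ is $\mathcal R/v$, with $\mathcal R\in\mathbb K(x)$. A pole of $\mathcal R$ would give a singularity that (19) does not have. So $\mathcal R=\sum R_ix^i$ is a polynomial, and

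$$\mathcal R'P-\tfrac12\mathcal RP'=(a_0+a_1x)P+b_0+b_1x.$$

Comparing leading terms gives $\deg\mathcal R\le\max(2,\frac{k+1}2)$.

Put $\ell=kFx+(k+1)E$, so that $xP'=(k+1)P-2\ell$. Taking the quotient and remainder on division by $P$, we obtain

$$a_0=\tfrac{1-k}2R_1,\qquad a_1=\tfrac{3-k}2R_2,\qquad b_0+b_1x=R_0(\gamma x^k-F)+\ell\sum_{i\ge1}R_ix^{i-1}.$$

For $k\geq3$ we have $\deg\mathcal R<k$, and the last equation forces $\mathcal R=R_1x$. For $k=2$ it gives $\gamma R_0=-2FR_2$ and $b_1=2FR_1+3ER_2$. Therefore

$$\begin{aligned}&a_1=0,\quad(k-1)b_1+2kFa_0=0&&(k\ge3),\\ &b_1+4Fa_0-6Ea_1=0&&(k=2).\end{aligned}\tag{20}$$

In both cases, $a_0=a_1=0$ forces $\mathcal R=0$. In particular, $v^{-3}$ has no primitive in $\mathbb K(x,v)$.

*Proof of the claim.* Suppose that it fails. After subtracting a polynomial in $G$ and dividing by a power of $G$, we have $W=W_0+GW_1+\cdots$, where the $W_i$ are free of $G$ and $W_0$ is non-constant. Then

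$$YW_0=0,\qquad YW_1=-\partial_FW_0.$$

Use the variables $\beta=\lambda/v$ and $B=v\nu-(F-f)\lambda$. In the coordinates $(x,E,F,\beta,B)$,

$$Y=v\,\frac d{dx}+\frac B{v^2}\,\partial_\beta.$$

Write $W_0=\sum c_i\beta^iB^{n-i}$, with $c_i\in\mathbb K(x,v)$. Then $c_i'=-(i+1)c_{i+1}/v^3$. The highest non-zero $c_i$ lies in $\mathbb K$. If its index were positive, the preceding coefficient would supply a primitive of $v^{-3}$. So $W_0=c(E,F)B^n$.

The coefficients of $\nu^n$ and $\lambda^n$ show that $cv^n$ and $c(F-f)^n$ are polynomials in $(x,v,F)$. As $v$ and $F-f$ are coprime, $c$ is one too. Setting $x=0$ shows that $c$ is a polynomial in $E$ and $F$.

In the original coordinates, $\partial_FE=-x$ and $\partial_FB=-\beta v$. Writing $c_E$ and $c_F$ for the partial derivatives of $c$, we have

$$\partial_FW_0=(c_F-xc_E)B^n-nc\,v\beta B^{n-1}.$$

Write $W_1=\sum d_i\beta^iB^{n-i}$. Its coefficients satisfy $d_i'=-(i+1)d_{i+1}/v^3$ for $i\ge2$, together with

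$$(d_1-ncx)'=-\frac{2d_2}{v^3},\qquad -d_0'=\frac{c_F-xc_E}{v}+\frac{d_1}{v^3}.$$

The same argument gives $d_i=0$ for $i\geq2$, and then $d_1=ncx+b_0$ with $b_0\in\mathbb K$. So (19) has a primitive with $a_0=c_F$, $a_1=-c_E$ and $b_1=nc$. By (20),

$$\begin{aligned}&c_E=0,\quad(k-1)nc+2kFc_F=0&&(k\ge3),\\ &nc+4Fc_F+6Ec_E=0&&(k=2).\end{aligned}$$

Comparing monomials, a non-zero polynomial $c$ satisfies these equations only if $n=0$ and $c$ is constant. Then $W_0$ is constant, which is a contradiction. ∎
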